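# The Dantzig-Wolfe Gap Is the NP-Hardness Threshold for Two-Stage Stochastic Mixed-Integer Programs with Pooled Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well polynomial-time algorithms can bound two-stage stochastic mixed-integer programs (SMIPs) with pooled resources. In these programs, the first stage installs between 0 and $u$ units at each site, at non-negative cost. Each scenario groups sites into pools, and its recourse cost is a function of the pool totals capped at $u$. This function comes from a fixed but arbitrary library of bounded non-negative functions. We prove that, for every library, the worst-case ratio between the optimum and the Dantzig-Wolfe (DW) bound equals the NP-hardness threshold. We give a formula for it in terms of compound Poisson distributions. Hence, unless P = NP, no polynomial-time bound has a better worst-case ratio than the DW bound, even when the non-anticipativity constraints are relaxed as far as monotonicity permits. Improving the ratio by branching on first-stage variables takes exponentially many nodes, unconditionally. For non-increasing recourse, we also identify the threshold for maximizing savings under a cardinality budget, and show that it equals the DW gap as the budget grows. For finite non-increasing libraries, randomized algorithms come arbitrarily close to both thresholds. The recourse functions need not be convex or submodular.

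**Key words:** stochastic programming, Dantzig-Wolfe decomposition, monotonicity, duality gap, hardness of approximation.

## 1 Introduction

Operators of power grids, emergency services and supply networks install equipment long before they know where it will be needed. Two-stage stochastic mixed-integer programs (SMIPs) are the standard model for such decisions. They are commonly solved by giving each scenario its own copy of the first-stage variables and convexifying each scenario separately. The result is the Dantzig-Wolfe (DW) bound, which is also the bound of dual decomposition (Carøe and Schultz, 1999).

Elderhorst et al. (2026), building on Singh et al. (2009), relax the non-anticipativity constraints (NACs) that link the copies according to the monotonicity of the recourse. They report large speed-ups on a distribution system resilience (DSR) problem, in which a limited number of adapters for mobile power sources must be placed. They also show that the relaxed bound equals the traditional one when the first-stage set is a box, and that it can be weaker otherwise.

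This raises two more basic questions. How far can the DW bound be from the optimum for a given kind of recourse? And can any efficient method do better? Dey et al. (2018) bound the strength of single-scenario relaxations of packing and covering programs, and Dey et al. (2026) analyze random packing programs. Scaled cuts (van der Laan and Romeijnders, 2024) and nonlinear NACs (Cifuentes et al., 2024) close the gap, but they come with no polynomial bound on the effort.

We answer both questions for SMIPs with *pooled resources*. A library $\Gamma$ fixes the possible second-stage problems, and each scenario may specify freely which sites supply which resource. Capacity expansion with a fixed bounded mixed-integer recourse problem and a random non-negative technology matrix is an example. We show that the worst-case DW gap over all instances built from $\Gamma$ is exactly the factor below which approximation is NP-hard.

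The closest results concern a single resource. Feige (1998) proved the threshold $1-1/e$ for maximum coverage, and Guha and Khuller (1999) derived from it the constant 1.463 for facility location. Extending Dudycz et al. (2020), Barman et al. (2021) showed that a Poisson ratio is the threshold when the reward is a sublinear concave function of one count. Correlation gaps (Agrawal et al., 2012) give approximation guarantees for some submodular functions of several resources (Husić et al., 2023). Our result covers any number of resources, including complementary and harmful ones.

Theorems stating that one relaxation is optimal for a whole family of problems were derived from the Unique Games Conjecture by Raghavendra (2008) and Kumar et al. (2011). The former concerns a semidefinite relaxation, and the latter concerns hard monotone constraints of bounded arity. Neither yields optimality of the DW bound for finite recourse costs.

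The key idea is that the same probability distributions govern rounding and hardness. Installing batches of units at Poisson rates proportional to a DW solution produces independent compound Poisson pool totals. Conversely, we construct instances on which every solution behaves like such a rounding, or a mixture of them, unless it encodes a solution of an NP-hard problem. The construction generalizes the partition systems of Feige (1998) and Barman et al. (2021). Without concavity, a solution could gain by concentrating its units on a few scenarios. We prevent this by hiding each question of the underlying label cover instance among dummy questions, an idea taken from Feige and Kilian (2000) and Moshkovitz (2014).

Our main contributions are as follows.

- For every library, with non-negative first-stage costs and first-stage set $\{0,\dots,u\}^N$, the worst-case DW gap and the NP-hardness threshold equal the same explicit constant $\rho(\Gamma)$ (Theorem 1). Beating it by branching on first-stage variables requires exponentially many nodes (Theorem 3).
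- For every non-increasing library, the threshold for maximizing savings under a cardinality budget is an explicit constant $\kappa(\Gamma)$. For large budgets it is the worst-case gap of both the relaxed and the traditional DW bound (Theorem 2).
- We characterize the finite non-increasing libraries with $\kappa(\Gamma)>0$, and we evaluate $\kappa(\Gamma)$ for recourse structures motivated by the DSR problem.

Section 2 presents the model and the main theorems. Section 3 evaluates the budget threshold in special cases, and Section 4 concludes. All proofs of propositions and theorems are in the appendix.

## 2 DW Bounds for Two-Stage SMIPs with Pooled Resources

Fix an integer $u\ge1$. Let $N$ be a finite set of *sites*, and let $\mathcal X=\{0,\dots,u\}^N$. We write $n\wedge u$ for the vector with components $\min\{n_r,u\}$.

**Definition 1.** *A* library *is a set $\Gamma$ of functions $g:\mathbb Z_+^d\to[0,1]\cap\mathbb Q$ satisfying $g(n)=g(n\wedge u)$, where the number of resources $d$ may depend on $g$. It is* non-increasing *if all its functions are.*

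*A* $\Gamma$-instance *has a finite set $S$ of scenarios with rational probabilities $p_s$. Scenario $s$ specifies a function $g_s\in\Gamma$ and pairwise disjoint, possibly empty,* pools *$N_{s,1},\dots,N_{s,d}\subseteq N$. Its recourse cost is*
$$v_s(x)=g_s(P_sx),\qquad (P_sx)_r=\sum_{i\in N_{s,r}}x_i .$$

The range $[0,1]$ is a normalization. With $Q(x)=\sum_sp_sv_s(x)$, we consider two problems. The *cost problem*, for a rational vector $c\ge0$, is
$$z^\star=\min_{x\in\mathcal X}\{c^\top x+Q(x)\}.\tag{1}$$
The *budget problem*, for a non-increasing library and a positive integer $B$, is
$$w^\star=\max_{x\in\mathcal X}\{Q(0)-Q(x):\mathbf 1^\top x\le B\}.\tag{2}$$

**Example 1.** Fix a rational recourse problem
$$v_s(x)=\min\{q^\top y:Wy\ge h-T_sx,\ y\in\mathcal Y\},$$
where $\mathcal Y$ is a bounded mixed-integer set. Suppose it is feasible at $x=0$ and its costs lie in $[0,1]$. Let $T_s$ be any matrix with entries from a fixed finite set of non-negative rationals that includes 0.

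Let $t^1,\dots,t^d$ be the possible non-zero columns of $T_s$, and let pool $r$ consist of the sites whose column is $t^r$. Define $g(n)$ as the optimal value for the right-hand side $h-\sum_rn_rt^r$. For large enough $u$, having $n_r\ge u$ makes every row in the support of $t^r$ redundant, so $g(n)=g(n\wedge u)$. Thus the SMIPs with this recourse are exactly the $\{g\}$-instances, and restricting $x\in\mathbb Z_+^N$ to $\mathcal X$ loses nothing.

**Example 2.** For $u=1$, any rational function $\{0,1\}^d\to[0,1]$ may belong to the library. Resource $r$ is available when at least one site in its pool is equipped. In particular, every SMIP on $\{0,1\}^N$ with rational non-negative recourse costs is, after scaling, an instance of the library formed by its own recourse functions.

### 2.1 The DW Bound with Relaxed NACs

Following Elderhorst et al. (2026), let $\bowtie_s$ be a vector of component-wise operators from $\{\le,\ge,=,\square\}$, where $\square$ imposes no constraint. We call $\bowtie_s$ *valid* if $v_s(x)\ge v_s(x')$ for all $x,x'\in\mathcal X$ with $x\bowtie_sx'$. The operators may differ between sites and between scenarios.

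We view the column weights of scenario $s$ in the DW master problem as the distribution of a random vector $X_s\in\mathcal X$. A *DW solution* consists of $\hat x\in[0,u]^N$ and such vectors with $\mathbb EX_s\bowtie_s\hat x$ for all $s$. Optimizing over DW solutions gives the bounds
$$z_{\rm DW}=\min\Big\{c^\top\hat x+\sum_sp_s\mathbb Ev_s(X_s)\Big\},$$
$$w_{\rm DW}=\max\Big\{Q(0)-\sum_sp_s\mathbb Ev_s(X_s):\mathbf 1^\top\hat x\le B\Big\}.$$

Here the budget constrains only the consensus variables. The traditional bound $w^+_{\rm DW}$ uses equality NACs and also imposes the budget on every column. Hence $w^\star\le w^+_{\rm DW}\le w_{\rm DW}$.

The first part of the next proposition is a case of Theorem 1 of Elderhorst et al. (2026). We include a short proof.

**Proposition 1.** *The values $z_{\rm DW}$ and $w_{\rm DW}$ are the same for all valid operators. For a fixed finite library, these values and optimal consensus vectors can be computed in polynomial time.*

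### 2.2 Rounding DW Solutions in Batches

Our formulas retain only one aspect of a DW solution: the distribution of the pool totals in each scenario.

**Definition 2.** *A* mixture *is a finite family $\theta=(\theta_k,g_k,\mu_k)_{k\in K}$. The $\theta_k$ are rational probabilities summing to one, $g_k\in\Gamma$, and $\mu_k$ is a finitely supported distribution with rational probabilities on the domain of $g_k$. We write $m_k$ for the mean of $\mu_k$ and set*
$$D(\theta)=\sum_k\theta_k\,\mathbb E_{\mu_k}g_k .$$

A vector $\nu\in\mathbb R_+^u$ specifies a rate $\nu_b$ for batches of size $b$. It uses units at rate $\|\nu\|=\sum_bb\nu_b$. For $m\in\mathbb R_+^d$, let $Z(m,\nu)$ have components
$$Z_r(m,\nu)=\sum_{b=1}^ub\cdot\mathrm{Poi}(m_r\nu_b),$$
where all Poisson variables are independent. We define
$$R(\theta,\nu)=\sum_k\theta_k\,\mathbb E\,g_k\big(Z(m_k,\nu)\big).$$

Thus $D(\theta)$ is the cost when the resources are correlated as prescribed by $\mu_k$, and $R(\theta,\nu)$ is the cost when they arrive independently. The latter is achievable. Given $\hat x$, draw independent variables $\Pi_{i,b}\sim\mathrm{Poi}(\hat x_i\nu_b)$ and install
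$$X^\nu_i=\min\Big\{u,\ \sum_bb\,\Pi_{i,b}\Big\}.\tag{3}$$

**Proposition 2.** *Consider a rational DW solution with $\mathbb EX_s=\hat x$ for all $s$. Let $\theta$ be the mixture with weights $p_s$, functions $g_s$ and the distributions of $P_sX_s$. Then $D(\theta)=\sum_sp_s\mathbb Ev_s(X_s)$, and for every $\nu$,*
$$\mathbb EX^\nu\le\|\nu\|\hat x,\qquad \mathbb EQ(X^\nu)=R(\theta,\nu).$$

### 2.3 Optimality of the DW Bound

The rounding (3) ignores almost everything about the instance. We first show that it is nevertheless NP-hard to improve on it, for every mixture. We then apply this to the cost problem, the budget problem and branch-and-bound.

#### 2.3.1 From mixtures to hard instances

A *label cover instance* is a biregular bipartite graph with sides $\mathcal A$ and $\Omega$, two finite alphabets $\Sigma$ and $\Lambda$, and a map $\pi_{a\omega}:\Sigma\to\Lambda$ for each edge. A labeling $\phi$ assigns elements of $\Sigma$ to $\mathcal A$ and elements of $\Lambda$ to $\Omega$. It satisfies the edge $a\omega$ if $\pi_{a\omega}(\phi(a))=\phi(\omega)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

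We use the following standard theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$.*

The next proposition is the technical core of the paper.

**Proposition 3.** *Fix a mixture $\theta$ and numbers $\bar t>0$ and $\varepsilon\in(0,1)$. There exist $\delta>0$, integers $\bar J$ and $\ell$, and a map from label cover instances to pairs consisting of a $\Gamma$-instance and an integer $B\ge|\mathcal A|$, with the following properties.*

*(a) If the value is 1, then some binary $x$ with $\mathbf 1^\top x=B$ has $Q(x)\le D(\theta)+\varepsilon$.*

*(b) If the value is at most $\delta$, then for all $t\in[0,\bar t]$ and all $x\in\mathcal X$ with $\mathbf 1^\top x\le tB$,*
$$Q(x)\ge\min_{\|\nu\|\le t}R(\theta,\nu)-\varepsilon .$$

*(c) If all maps $\pi_{a\omega}$ are bijections, then some DW solution with equality NACs has expected recourse cost at most $D(\theta)+\varepsilon$ and uses only binary columns with exactly $B$ ones.*

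*(d) We have $Q(0)=R(\theta,0)$ and $|N|=B|\Sigma|^\ell$. The pools of a scenario contain at most $\bar J|\Sigma|^\ell$ sites in total, and each site lies in a pool with probability at most $\bar J/B$. For fixed alphabets, the map is computable in polynomial time.*

Parts (b) and (c) can apply to the same instance. Let $\mathcal A=\Sigma=\Lambda=\mathbb Z_n$ and $\Omega=\mathbb Z_n^{\mathcal A}$, take the complete bipartite graph, and put $\pi_{a\omega}(\sigma)=\sigma+\omega_a$.

For any labeling of $\mathcal A$ and a uniformly random $\omega$, the $n$ projected labels are independent and uniform. The sum of the squares of their relative frequencies has expectation at most $2/n$. The largest relative frequency therefore has expectation at most $\sqrt{2/n}$, which bounds the value. We call this instance with $n\ge2/\delta^2$, and any disjoint union of copies of it, a *shift instance*.

#### 2.3.2 First-stage costs

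Define
$$\rho(\Gamma)=\sup_{\theta,\ \gamma>0}\ \frac{\min_\nu\{\gamma\|\nu\|+R(\theta,\nu)\}}{\gamma+D(\theta)},\tag{4}$$
where $\theta$ ranges over mixtures and $\gamma$ over rationals. The parameter $\gamma$ represents the first-stage cost of the DW solution. The supremum may be infinite.

**Theorem 1.** *Let $\Gamma$ be any library, let $\rho=\rho(\Gamma)$, and consider the cost problem (1).*

*(i) If $\rho<\infty$, then $z^\star\le\rho\,z_{\rm DW}$ for all $\Gamma$-instances and all valid operators. Whenever $1\le\rho'<\rho$, some $\Gamma$-instance has $z^\star>\rho'z_{\rm DW}$.*

*(ii) Whenever $1\le\rho'<\rho$, there is a constant $\alpha>0$ such that it is NP-hard to distinguish $\Gamma$-instances with $z^\star\le\alpha$ from those with $z^\star>\rho'\alpha$. This holds even if each scenario depends on a bounded number of first-stage variables.*

*(iii) If $\Gamma$ is finite and non-increasing and $\rho<\infty$, then for every fixed $\varepsilon>0$ a randomized polynomial-time algorithm finds a solution of expected cost at most $(\rho+\varepsilon)z_{\rm DW}$.*

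By (ii), unless P = NP, no lower bound computable in polynomial time is always within a factor $\rho'<\rho$ of $z^\star$. This applies whether the bound comes from cutting planes, scenario grouping, semidefinite programming or any other technique.

**Example 3.** Let $u=d=1$, $g(0)=1$ and $g(1)=1/3$. Let $t^*\approx1.463$ solve $t=1+2e^{-t}$. A distribution with mean $m$ has $3\mathbb E_\mu g\ge1+2(1-m)^+$. Moreover,
$$3\mathbb Eg(Z(m,t^*))=1+2e^{-t^*m}\le t^*\big(1+2(1-m)^+\big).$$
This follows from convexity on $[0,1]$ and monotonicity beyond it. Hence $\rho\le t^*$. The point mass at 1, with $\gamma$ tending to $(t^*-1)/3$, gives equality. We recover the constant of Guha and Khuller (1999).

#### 2.3.3 A first-stage budget

For a non-increasing library containing a non-constant function, define
$$\kappa(\Gamma)=\inf_{\theta:\,R(\theta,0)>D(\theta)}\ \max_{\|\nu\|\le1}\ \frac{R(\theta,0)-R(\theta,\nu)}{R(\theta,0)-D(\theta)}.\tag{5}$$

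**Theorem 2.** *Let $\Gamma$ be such a library, let $\kappa=\kappa(\Gamma)$ and $\varepsilon>0$, and consider the budget problem (2).*

*(i) There is a $B_0$, depending only on $\Gamma$ and $\varepsilon$, such that $w^\star\ge(\kappa-\varepsilon)w_{\rm DW}$ whenever $B\ge B_0$. For arbitrarily large $B$, some $\Gamma$-instance has $w^+_{\rm DW}>0$ and $w^\star\le(\kappa+\varepsilon)w^+_{\rm DW}$.*

*(ii) If $\kappa+\varepsilon<1$, there is a constant $\alpha>0$ such that it is NP-hard to distinguish $\Gamma$-instances with $w^\star\ge\alpha$ from those with $w^\star\le(\kappa+\varepsilon)\alpha$.*

*(iii) If $\Gamma$ is finite, then for fixed $\varepsilon$ and all budgets, a randomized polynomial-time algorithm finds a feasible solution with expected savings at least $(\kappa-\varepsilon)w^\star$.*

The guarantee does not depend on the number of scenarios or sites. Relaxing the NACs and removing the budget from the pricing problems may weaken the bound on a particular instance. By (i), it leaves the worst-case ratio for large budgets unchanged.

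**Remark 1.** The freedom to choose the pools is essential. If $g(n)=\mathbf 1\{n=0\}$ and all pools have size two, then (2) is maximum vertex coverage. Its DW gap is $3/4$ (Ageev and Sviridenko, 2004), and semidefinite programming does better (Feige and Langberg, 2001).

#### 2.3.4 Branch-and-bound procedure

Consider branch-and-bound trees for (1) in which each branching splits the range of one first-stage variable into two non-empty ranges. At each node we allow the DW bound with equality NACs, with the node's ranges imposed on $\hat x$ and on all columns. This is at least as strong as branching on the consensus variables alone.

**Theorem 3.** *Let $\Gamma$ be any library, and let $1\le\rho'<\rho(\Gamma)$. There are $\Gamma$-instances with $|N|\to\infty$ and polynomially many scenarios on which every such tree whose leaf bounds are all at least $z^\star/\rho'$ has $2^{\Omega(|N|)}$ leaves.*

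## 3 Case Study: Placing Equipment under a Budget

We now evaluate $\kappa(\Gamma)$ for several kinds of recourse. Libraries in this section are non-increasing and contain a non-constant function. We write $f=g(0)-g$ for the savings function of $g$.

The DSR model of Elderhorst et al. (2026) is a budget problem of the form in Example 2. Our hardness statements, however, concern arbitrary pools. We do not claim that the hard instances can be realized on a radial network.

### 3.1 Diminishing Returns within Each Resource

Formula (5) simplifies when additional units of the same resource have diminishing returns. Different resources may still be complements.

**Proposition 4.** *Suppose each $g\in\Gamma$ is convex in each coordinate separately, which always holds if $u=1$. Then*
$$\kappa(\Gamma)=\inf_{g\in\Gamma,\ \mu:\,\mathbb E_\mu f>0}\ \frac{\mathbb Ef(\mathrm{Poi}(m_1),\dots,\mathrm{Poi}(m_d))}{\mathbb E_\mu f},$$
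*where $\mu$ is as in Definition 2, $m$ is its mean, and the Poisson variables are independent.*

For $d=1$, this is the Poisson concavity ratio of Barman et al. (2021). With integer recourse, convexity may fail, and then batches are needed.

**Example 4.** Let $d=1$, $u=2$ and $f(n)=\mathbf 1\{n\ge2\}$, so that service requires two units. The DW savings at mean $m$ can be as large as $\min\{1,m/2\}$, and no larger. Installing single units saves only $O(m^2)$ as $m\to0$, which gives no constant guarantee. Installing pairs, with $\nu=(0,1/2)$, saves $1-e^{-m/2}$. Hence $\kappa\ge1-1/e$.

For the point mass at 2 and $\nu=(t,(1-t)/2)$ with $t\in[0,1]$, service fails with probability $e^{-1-t}(1+2t)\ge1/e$. Rates with $\|\nu\|<1$ do no better. Hence $\kappa=1-1/e$.

### 3.2 Complementary Resources

Let $\mathbf e_r$ be the $r$-th unit vector. Call resource $r$ *useful alone* for $g$ if $f(u\mathbf e_r)>0$.

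**Proposition 5.** *Let $\Gamma$ be finite. Then $\kappa(\Gamma)>0$ if and only if, for every $g\in\Gamma$, every $n$ with $f(n)>0$ has $n_r>0$ for some resource $r$ that is useful alone.*

When this condition fails, Theorem 2 rules out every constant approximation factor, unless P = NP. This already happens if a load is restored exactly when both a power source and a switch are available, each from its own pool of sites.

### 3.3 Mobile Units with a Limited Number of Stops

Suppose that mobile units use at most $\tau$ adapters in a scenario, and that these adapters together save no more than the sum of their separate savings. Formally, take $u=1$ and identify binary vectors with sets. Let $\Gamma_\tau$ contain all non-increasing $g$ such that every set $A$ has a subset $A'$ with
$$|A'|\le\tau\quad\text{and}\quad f(A)\le\sum_{r\in A'}f(\{r\}).$$
A choice between routes generally makes such savings non-submodular.

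**Proposition 6.** *For every integer $\tau\ge1$, we have $\kappa(\Gamma_\tau)=(1-e^{-\tau})/\tau$.*

## 4 Conclusion

For two-stage SMIPs with pooled resources, the worst-case DW gap is also the limit of polynomial-time computation, unless P = NP. We proved this for every library under non-negative first-stage costs, and for every non-increasing library under a large cardinality budget. In both cases, the bound with the most relaxed valid NACs already attains the limit.

These are worst-case results, and they allow the number of scenarios to grow. Stronger relaxations may still help on particular instances. Open directions include continuous first-stage variables, general first-stage constraints, site capacities below the saturation level $u$, and pools restricted by a network topology.

## 5 Appendix: Proofs

**Proof of Proposition 1.** A solution with equality NACs is feasible for all operators. Conversely, take a DW solution for valid operators, and treat the components of each $X_s$ in turn.

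If $\mathbb EX_{s,i}<\hat x_i$, the operator is $\le$ or $\square$. Independently replace $X_{s,i}$ by $u$ with the probability that makes its mean $\hat x_i$. If $\mathbb EX_{s,i}>\hat x_i$, the operator is $\ge$ or $\square$, and we replace $X_{s,i}$ by 0 in the same way. In both cases the old vector is related to the new one by $\bowtie_s$, so $v_s$ does not increase. We end with equality NACs and the same $\hat x$.

For a finite library, the pricing problem can be solved by enumerating the $(u+1)^d$ values of $P_sx\wedge u$. For each value, the total in each pool is either prescribed or required to be at least $u$, and a linear price is minimized greedily. Polynomial-time pricing lets the ellipsoid method solve the master problem in polynomial time (Grötschel et al., 1988). □

**Proof of Proposition 2.** The formula for $D(\theta)$ and the bound on $\mathbb EX^\nu$ follow from the definitions. The mean of $P_sX_s$ is $P_s\hat x$. The pools are disjoint, and sums of independent Poisson variables are Poisson. Hence, before the truncation in (3), the vector of pool totals is distributed as $Z(P_s\hat x,\nu)$. Truncating individual sites at $u$ does not change the pool totals capped at $u$. Therefore $\mathbb Ev_s(X^\nu)=\mathbb Eg_s(Z(P_s\hat x,\nu))$. □

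**Proof of Proposition 3.**

*Parameters.* Let $\bar m=\max\{1,\max_k\mathbf 1^\top m_k\}$ and $\eta=\varepsilon/(6\bar m)$. Choose an integer $M\ge6\bar m(\bar t+1)^2/\varepsilon$ such that each $Mm_{k,r}$ is an integer and is at least $n_r$ for all $n$ in the support of $\mu_k$. Set
$$\bar J=\lceil M\bar m\rceil,\qquad L=\Big\lceil\frac{6\bar J\bar t}{\varepsilon}\Big\rceil,\qquad \ell=\Big\lceil\frac{6L^2}{\varepsilon\eta^2}\Big\rceil,\qquad \delta=\frac{\varepsilon}{6\bar J^2L^2}.$$
Note that $\ell\ge2$. By taking disjoint copies, which preserves the value, we may assume $|\mathcal A|\ge6\bar J^2/\varepsilon$.

For each $k$, let $J_k$ be a disjoint union of sets $J_{k,r}$ of sizes $Mm_{k,r}$. We call its elements *positions*, and we have $|J_k|\le M\bar m\le\bar J$. A *random $k$-pattern* $F\subseteq J_k$ is obtained by drawing $n\sim\mu_k$ and choosing a uniform $n_r$-subset of each $J_{k,r}$. Then
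$$(|F\cap J_{k,r}|)_r\sim\mu_k,\qquad \Pr(j\in F)=1/M\quad\text{for all }j\in J_k.\tag{6}$$

*Construction.* A *bundle* is a tuple $\beta\in\mathcal A^\ell$, and $B=|\mathcal A|^\ell$ is the number of bundles. The sites are the pairs $(\beta,\sigma)$ with $\sigma\in\Sigma^\ell$. The scenarios are the outcomes of the following experiment, with their probabilities.

1. Draw $k$ with probability $\theta_k$, and independently draw a uniform $\omega\in\Omega$.
2. Independently for each $j\in J_k$, draw a uniform neighbor $a_j$ of $\omega$ and a uniform index $\iota_j\in\{1,\dots,\ell\}$. Then draw a uniform bundle $\beta^j$ among those with entry $a_j$ at index $\iota_j$.
3. Independently for each $\lambda\in\Lambda$, draw a random $k$-pattern $F_\lambda$.

The *color* of the site $(\beta^j,\sigma)$ at position $j$ is $\chi_j(\sigma)=\pi_{a_j\omega}(\sigma_{\iota_j})$. The scenario uses the function $g_k$ and the pools
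$$N_{s,r}=\{(\beta^j,\sigma):j\in J_{k,r},\ j\in F_{\chi_j(\sigma)}\}.$$
If two of the bundles $\beta^j$ coincide, we call the scenario *degenerate* and make all its pools empty instead. Thus the pools are always disjoint.

By biregularity, each $\beta^j$ is uniform on $\mathcal A^\ell$. It also has a uniform entry that is independent of the other bundles. Hence a scenario is degenerate with probability at most $\bar J^2/|\mathcal A|\le\varepsilon/6$. There are at most $|K||\Omega|(\ell B)^{\bar J}2^{\bar J|\Lambda|}$ scenarios, and (d) follows.

For $x\in\mathcal X$, define the contribution of position $j$ by
$$\xi_j=\sum_\sigma x_{\beta^j,\sigma}\,\mathbf 1\{j\in F_{\chi_j(\sigma)}\}.$$
Write $g_k[\xi]$ for the value of $g_k$ at $(\sum_{j\in J_{k,r}}\xi_j)_r$. This equals $v_s(x)$ in every non-degenerate scenario, so
$$|Q(x)-\mathbb Eg_k[\xi]|\le\varepsilon/6.\tag{7}$$

*Verification of (a).* Let $\phi$ satisfy all edges. For each bundle $\beta$, install one unit at the site $(\beta,(\phi(\beta_1),\dots,\phi(\beta_\ell)))$. At every position, the occupied site has color $\phi(\omega)$. Hence $\xi$ is the indicator vector of $F_{\phi(\omega)}$. By (6), $\mathbb Eg_k[\xi]=D(\theta)$, and (7) gives the claim.

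*Verification of (c).* In a non-degenerate scenario, define $X_s$ as follows. Draw a uniform $\lambda\in\Lambda$. In each bundle $\beta^j$, occupy a uniform site of color $\lambda$. In every other bundle, occupy a uniform site. In a degenerate scenario, occupy a uniform site in every bundle.

Since the maps are bijections, the occupied site of each bundle is uniformly distributed. Thus $\mathbb EX_s=|\Sigma|^{-\ell}\mathbf 1$ for all $s$, and each column has exactly $B$ ones. In a non-degenerate scenario the pool totals are $(|F_\lambda\cap J_{k,r}|)_r$. By (6), the expected recourse cost is at most $D(\theta)+\varepsilon/6$.

*Verification of (b).* Let $\mathrm{load}(\beta)=\sum_\sigma x_{\beta,\sigma}$. Its average over the bundles is at most $t$. We use repeatedly that all recourse costs lie in $[0,1]$.

*Step 1: Removing heavy bundles.* By Markov's inequality, the probability that some $\beta^j$ has load above $L$ is at most $\bar J\bar t/L\le\varepsilon/6$. Set $x$ to zero on all bundles with load above $L$. This changes $Q(x)$ by at most $\varepsilon/6$. From now on, all loads are at most $L$, and their average is some $t_0\le t$.

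*Step 2: Different positions rarely share a color.* Let $C_j$ be the set of colors of the occupied sites of $\beta^j$. We claim that, given $k$, any two positions $j\ne j'$ satisfy
$$\Pr(C_j\cap C_{j'}\ne\emptyset)\le L^2\delta.\tag{8}$$

To see this, define a random labeling with independent choices at all vertices. For $a\in\mathcal A$, draw a uniform index $\iota$, a uniform bundle $\beta$ with $\beta_\iota=a$, and a uniform occupied site $(\beta,\sigma)$. Label $a$ by $\sigma_\iota$, or arbitrarily if no site of $\beta$ is occupied. For $\omega\in\Omega$, draw a uniform neighbor $a'$, repeat this procedure for $a'$ with fresh randomness, and label $\omega$ by the image of the result under $\pi_{a'\omega}$.

For a uniform edge $a\omega$, the triples $(a,\iota,\beta)$ used at its two ends have the same joint distribution with $\omega$ as those of positions $j$ and $j'$. Each bundle has at most $L$ occupied sites. If the two color sets intersect, the edge is therefore satisfied with probability at least $1/L^2$. The expected fraction of satisfied edges is at most $\delta$, which proves (8).

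*Step 3: Making the positions independent.* By (8), the sets $C_j$ are pairwise disjoint except with probability $\bar J^2L^2\delta=\varepsilon/6$. Condition on the outcomes of items 1 and 2 of the experiment, and suppose that the sets are disjoint. The indicators $\mathbf 1\{j\in F_\lambda\}$ with $\lambda\in C_j$ then involve distinct patterns. By (6), they are independent Bernoulli variables with mean $1/M$.

Define $\tilde\xi_j$ like $\xi_j$, but with an independent Bernoulli variable of mean $1/M$ for every pair $(j,\lambda)$. The conditional distributions of $\xi$ and $\tilde\xi$ agree when the color sets are disjoint, so
$$\mathbb Eg_k[\xi]\ge\mathbb Eg_k[\tilde\xi]-\varepsilon/6.$$
Given $k$ and $\omega$, the variables $\tilde\xi_j$ are independent and identically distributed. Their common distribution depends on $\omega$ but not on $k$. Its mean is $t_\omega/M$, where $t_\omega=\mathbb E[\mathrm{load}(\beta^j)\mid\omega]$.

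*Step 4: Units cannot be concentrated on a few scenarios.* For a uniform bundle $\beta$, put
$$\psi_\iota(a)=\mathbb E[\mathrm{load}(\beta)\mid\beta_\iota=a]-t_0.$$
The entries of $\beta$ are independent. Hence the variables $\psi_\iota(\beta_\iota)$ are projections of $\mathrm{load}(\beta)-t_0$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_\iota\mathbb E\psi_\iota^2\le L^2$.

Since $t_\omega-t_0=\mathbb E[\psi_{\iota_j}(a_j)\mid\omega]$, Jensen's inequality gives
$$\mathbb E(t_\omega-t_0)^2\le\frac1\ell\sum_\iota\mathbb E\psi_\iota^2\le\frac{L^2}{\ell}.$$
Thus $t_\omega\le t+\eta$ except with probability $L^2/(\ell\eta^2)\le\varepsilon/6$.

*Step 5: Passing to compound Poisson totals.* Fix $\omega$ with $t_\omega\le t+\eta$, and define
$$\nu_b=M\Pr(\min\{\tilde\xi_j,u\}=b\mid\omega),\qquad b=1,\dots,u.$$
This vector does not depend on $k$, and $\|\nu\|\le t+\eta$. Put $q=\sum_b\nu_b/M\le(\bar t+1)/M$.

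Capping each $\tilde\xi_j$ at $u$ does not change $g_k[\tilde\xi]$. The capped variable consists of a Bernoulli$(q)$ number of batches, with sizes drawn proportionally to $\nu$. A Bernoulli$(q)$ variable and a $\mathrm{Poi}(q)$ variable can be coupled to differ with probability $q(1-e^{-q})\le q^2$. Making this replacement at all positions changes the outcome with probability at most $M\bar mq^2\le\varepsilon/6$. Since $|J_{k,r}|=Mm_{k,r}$, the resulting totals are distributed as $Z(m_k,\nu)$.

*Step 6: Restoring the rate.* Let $\nu'=\nu\,t/(t+\eta)$. Then $\|\nu'\|\le t$ and $\sum_b(\nu_b-\nu'_b)\le\eta$. We obtain $Z(m_k,\nu)$ from $Z(m_k,\nu')$ by adding independent batches, and the probability of adding any is at most $\bar m\eta=\varepsilon/6$. Since $k$ is independent of $\omega$, averaging over $k$ gives
$$\mathbb E\big[g_k[\tilde\xi]\mid\omega\big]\ge R(\theta,\nu')-2\varepsilon/6 .$$
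Inequality (7) and Steps 1, 3 and 4 each lose a further $\varepsilon/6$. This proves (b). □

**Proof of Theorem 1.** Take a rational optimal DW solution. By Proposition 1 we may assume equality NACs. Let $\theta$ be its mixture. For every rational $\gamma>c^\top\hat x$, Proposition 2 and (4) give
$$z^\star\le\min_\nu\{\gamma\|\nu\|+R(\theta,\nu)\}\le\rho\,(\gamma+D(\theta)).$$
Letting $\gamma$ decrease to $c^\top\hat x$ proves the first claim of (i).

Now let $1\le\rho'<\rho$. Choose $\theta$, $\gamma$ and a rational $\varepsilon\in(0,1)$ such that $\Phi=\min_\nu\{\gamma\|\nu\|+R(\theta,\nu)\}$ satisfies
$$\Phi-\varepsilon>\rho'\,(\gamma+D(\theta)+2\varepsilon).\tag{9}$$
Apply Proposition 3 with $\bar t=1/\gamma$. Set $c=(\gamma/B)\mathbf 1$ and $\alpha=\gamma+D(\theta)+\varepsilon$.

If the label cover value is 1, then $z^\star\le\alpha$ by (a). Suppose the value is at most $\delta$, and consider any $x$, with $t=\mathbf 1^\top x/B$. If $t\le\bar t$, its cost $\gamma t+Q(x)$ is at least $\Phi-\varepsilon$ by (b). If $t>\bar t$, its cost exceeds 1, and $1\ge R(\theta,0)\ge\Phi$. Hence $z^\star\ge\Phi-\varepsilon>\rho'\alpha$. Together with (d), this proves (ii).

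For a shift instance, the same lower bound on $z^\star$ holds, while $z_{\rm DW}\le\alpha$ by (c). This proves the second claim of (i).

For (iii), we may assume that $\varepsilon$ is rational. Compute an optimal $\hat x$ for equality NACs, and put $\gamma=c^\top\hat x$. If $\gamma=0$, install $u$ units at every site with $\hat x_i>0$. By monotonicity, this costs at most $z_{\rm DW}$.

Otherwise, some $\nu$ satisfies $\gamma\|\nu\|+R(\theta,\nu)\le\rho z_{\rm DW}$, where $\theta$ is the mixture of the DW solution. Round each $\nu_b$ up to a multiple of $\varepsilon z_{\rm DW}/(\gamma u^2)$. This does not increase $R$, and it increases $\gamma\|\nu\|$ by at most $\varepsilon z_{\rm DW}$. The rounded vector lies in a known grid of at most $(1+(\rho+\varepsilon)u^2/\varepsilon)^u$ points. Sample (3) once for each grid point and return the cheapest solution. Proposition 2 gives the guarantee. □

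**Proof of Theorem 2.** We begin with the first claim of (i), and we may assume $w_{\rm DW}>0$. Choose a rational $\eta\in(0,1/2)$ with $(2\kappa+1)\eta\le\varepsilon$. Take a rational optimal DW solution with equality NACs, and replace each $X_s$ by 0 with probability $2\eta$. The new solution has consensus vector $x'=(1-2\eta)\hat x$ and savings $(1-2\eta)w_{\rm DW}$.

By Proposition 2 and (5), rounding $x'$ with some $\nu$ satisfying $\|\nu\|\le1$ saves at least $\kappa(1-2\eta)w_{\rm DW}$ in expectation. Round each $\nu_b$ up to a multiple of $\eta/u^2$. The savings do not decrease, and now $\|\nu\|\le1+\eta$. Let $X$ be the resulting vector (3).

It remains to enforce the budget. The total $\Xi=\sum_{i,b}b\,\Pi_{i,b}$ satisfies $\Xi\ge\mathbf 1^\top X$. Its mean is at most $(1-\eta)B$, and its variance is at most $uB$. By Chebyshev's inequality,
$$\Pr(\Xi>B-u)\le\frac{uB}{(\eta B-u)^2}\le\eta$$
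for all $B$ above a threshold $B_0$ that depends only on $u$ and $\eta$.

Let $O$ be the event $\Xi>B$, so that $\Pr(O)\le\eta$. A Poisson variable $\Pi$ satisfies $\mathbb E[\Pi\varphi(\Pi)]=\mathbb E\Pi\cdot\mathbb E\varphi(\Pi+1)$ for bounded $\varphi$. Therefore
$$\mathbb E[X_i\mathbf 1_O]\le\sum_bb\,x'_i\nu_b\Pr(\Xi+b>B)\le\eta\,\hat x_i .$$

Consider the distribution that gives each $x$ the mass $\Pr(X=x,\,O)/\eta$ and puts the remaining mass at 0. Its mean is at most $\hat x$. Using it in every scenario gives a DW solution for the operators $\le$, which are valid because $\Gamma$ is non-increasing. By Proposition 1,
$$\mathbb E\big[(Q(0)-Q(X))\mathbf 1_O\big]\le\eta\,w_{\rm DW}.$$

Return 0 if $O$ occurs, and $X$ otherwise. This solution is feasible, and its expected savings are at least $(\kappa(1-2\eta)-\eta)w_{\rm DW}\ge(\kappa-\varepsilon)w_{\rm DW}$.

For (iii), if $B\ge B_0$, run this rounding for each of the constantly many grid vectors with $\|\nu\|\le1+\eta$ and keep the best solution. If $B<B_0$, enumerate the at most $(|N|+1)^{B_0}$ feasible solutions.

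For the remaining claims, choose a mixture whose ratio in (5) is at most $\kappa+\varepsilon/2$, and let $\Delta=R(\theta,0)-D(\theta)>0$. Choose a rational $\varepsilon'\in(0,\Delta)$ with
$$(\kappa+\varepsilon/2)\Delta+\varepsilon'\le(\kappa+\varepsilon)(\Delta-\varepsilon').$$
Apply Proposition 3 with $\bar t=1$ and accuracy $\varepsilon'$, and set $\alpha=\Delta-\varepsilon'$. Recall that $Q(0)=R(\theta,0)$.

Value 1 gives $w^\star\ge\alpha$, and value at most $\delta$ gives $w^\star\le(\kappa+\varepsilon)\alpha$. This proves (ii). For shift instances, the latter bound holds, while $w^+_{\rm DW}\ge\alpha$ by (c). Their budgets can be made arbitrarily large, which completes (i). □

**Proof of Theorem 3.** Use the parameters in (9), and apply the construction in the proof of Theorem 1 to increasingly many copies of one shift instance. By (d), $|N|$ is a constant multiple of $B$, and the number of scenarios is polynomial in $|N|$. We have $z^\star/\rho'>\gamma+D(\theta)+2\varepsilon$. By (c), some DW solution with equality NACs costs at most $\gamma+D(\theta)+\varepsilon$.

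Consider a node of depth at most $\varepsilon B/(\gamma u+\bar J)$, and let $I$ be the set of variables whose ranges are restricted there. For each $i\in I$, overwrite $\hat x_i$ and every $X_{s,i}$ by one fixed integer in the allowed range. This gives a DW solution for the node.

The first-stage cost rises by at most $\gamma u|I|/B$. By (d), the scenarios whose pools meet $I$ have total probability at most $\bar J|I|/B$, and the costs of the other scenarios do not change. The node's bound is therefore at most $\gamma+D(\theta)+2\varepsilon<z^\star/\rho'$.

No such node can be a leaf. Hence the tree has at least $2^{\varepsilon B/(\gamma u+\bar J)}$ leaves. □

**Proof of Proposition 4.** Let $\Pi_1,\dots,\Pi_b$ be independent Poisson variables with the same mean. Their sum is the average of $b\Pi_1,\dots,b\Pi_b$. For a convex function $\varphi$ on $\mathbb Z_+$, extended piecewise linearly, Jensen's inequality gives
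$$\mathbb E\varphi(\Pi_1+\dots+\Pi_b)\le\mathbb E\varphi(b\Pi_1).$$

Apply this to one resource and one batch size at a time, conditioning on all other arrivals. It shows that replacing $\nu$ by $(\|\nu\|,0,\dots,0)$ does not increase $R$. By monotonicity, the maximum in (5) is attained at $(1,0,\dots,0)$.

For this $\nu$, the numerator and denominator in (5) are weighted sums of non-negative terms over $k$. Their ratio is at least the smallest ratio among the terms with positive denominator. Hence mixtures with a single term suffice. □

**Proof of Proposition 5.** Suppose the condition holds. Let $f_0$ be the smallest positive value of $f(u\mathbf e_r)$ in the library. Use only batches of size $u$, at rate $1/u$. For a pair $(g,\mu)$, let $m_+$ be the sum of the means of the resources that are useful alone. Markov's inequality gives $\mathbb E_\mu f\le\min\{1,m_+\}$. The rounding saves at least
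$$f_0(1-e^{-m_+/u})\ge f_0(1-e^{-1/u})\min\{1,m_+\}.$$
Summing over the terms of a mixture gives $\kappa\ge f_0(1-e^{-1/u})>0$.

Conversely, suppose $f(n)>0$ and no resource in the support of $n$ is useful alone. Let $\mu$ put a small rational mass $t$ on $n$ and the rest on 0. Then $\mathbb E_\mu f=tf(n)$. For $\|\nu\|\le1$, the number of batches is Poisson with mean at most $t\,\mathbf 1^\top n$, and a single batch saves nothing. The rounding therefore saves at most $(t\,\mathbf 1^\top n)^2$. Letting $t\to0$ gives $\kappa=0$. □

**Proof of Proposition 6.** We use Proposition 4. Draw $n\sim\mu$, let $A$ be its support, and choose $A'\subseteq A$ as in the definition of $\Gamma_\tau$. Put $m'_r=\Pr(r\in A')$. Then $m'\le m$, $\sum_rm'_r\le\tau$ and $\mathbb E_\mu f\le\sum_rm'_rf(\{r\})$.

Let $H(t)$ be the sum of $m'_r$ over the resources with $f(\{r\})>t$, so that $H(t)\le\tau$. A Poisson sample saves at least as much as its best single resource. Its expected savings are therefore at least
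$$\int_0^1\big(1-e^{-H(t)}\big)\,dt\ \ge\ \frac{1-e^{-\tau}}{\tau}\int_0^1H(t)\,dt\ =\ \frac{1-e^{-\tau}}{\tau}\sum_rm'_rf(\{r\}).$$
This proves the lower bound on $\kappa(\Gamma_\tau)$.

For the upper bound, take $L$ disjoint routes of $\tau$ resources each. Let $f(A)$ be the largest fraction of a single route contained in $A$, so that $g=1-f\in\Gamma_\tau$. Let $\mu$ select a uniform route. Then $\mathbb E_\mu f=1$, and every resource has mean $1/L$.

The Poisson sample is non-empty with probability $1-e^{-\tau}$. It has two arrivals on the same route with probability at most $\tau^2/(2L)$. Its expected savings are thus at most $(1-e^{-\tau})/\tau+\tau^2/(2L)$. Letting $L\to\infty$ completes the proof. □
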